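# Episodic Linear Quadratic Regulators with Few Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for learning a Linear Quadratic Regulator (LQR) can be free of the ambient dimension $d$, but the algorithms behind them still read all $d$ coordinates of every state. We ask how much of the state has to be read. The agent has $d_u$ inputs, takes $s$ linear measurements of its choice per step, and competes with the optimal controller that sees everything. For every $s\ge2$ we determine the minimax $K$-episode regret, uniformly in $d$, up to logarithms and polynomial factors in $d_u$ and the horizon. Over all systems with bounded noise energy, it is $K$ for $s<d_u$, $K^{3/4}$ for $s=d_u$, and $\sqrt K+K^{2/3}(s-d_u)^{-1/3}$ for $s>d_u$. We also determine the rate when the states lie in or near an unknown $m$-dimensional subspace. With $d_u$ sensors, $m$ multiplies $\sqrt K$. With one more sensor, it costs only an additive $m^2$. Under isotropic noise, $d_u+1$ sensors give regret $\widetilde O(\sqrt K)$ at any rank.

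## 1 Introduction

The Linear Quadratic Regulator is the basic meeting point of control and reinforcement learning. A state $x\in\mathbb R^d$ moves as $x\leftarrow Ax+Bu+w$ under a control $u\in\mathbb R^{d_u}$ and a noise $w$, and each step has a quadratic cost. An agent that does not know $[A\ B]$ is judged by its *regret*, the cost it pays beyond that of the optimal controller.

When the state is an image or a discretized field, $d$ is very large and bounds polynomial in $d$ say little. Wang and Yang (2020) asked whether the amount of data needed can depend on the intrinsic complexity of the system alone. For transitions of rank $m=\Theta(d_u)$, bounded isotropic noise and exploratory initial states, they give a $K$-episode regret bound $\widetilde O(m^{3/2}\sqrt K)$.

That bound counts episodes, and each episode still consists of full $d$-dimensional states. Yet the optimal controller uses only $d_u$ linear functionals of the state. The agent does not know these functionals, but it could try to learn where to look while it learns how to act. This suggests a stronger form of the question.

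> *How many numbers per step must an agent read in order to learn optimal control, and what does each missing number cost?*

We let the agent choose $s$ linear functionals of the state at each step and observe their values, and nothing else. We call these functionals *sensors*, and we call $r=s-d_u$ the number of *spare* sensors. A system has intrinsic dimension $(m,\tau)$ if its uncontrolled states have energy at most $\tau$ outside their top $m$ principal components. We prove that the minimax regret is as follows, with no dependence on $d$ (Theorem 3).

| Sensors | Intrinsic dimension $(m,\tau)$ | All systems |
|---|---|---|
| $s<d_u$ | $K$ | $K$ |
| $s=d_u$ | $\min\{m\sqrt K,\,K^{3/4}\}+\sqrt\tau\,K^{3/4}$ | $K^{3/4}$ |
| $s=d_u+r$, $r\ge1$ | $\sqrt K+\min\{m^2/r,\,(K^2/r)^{1/3}\}+(\tau^2K^2/r)^{1/3}$ | $\sqrt K+(K^2/r)^{1/3}$ |

The table has three consequences.

- The number of sensors needed to *run* the optimal controller is already enough to *learn* it, in any dimension, provided it is at least two.
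- One spare sensor changes the rate. For $\tau=0$ it turns $m\sqrt K$ into $\sqrt K+m^2$.
- Without any structure, average regret $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-3})$ scalar readings in total. Matching the $\sqrt K$ rate of full observation takes about $\sqrt K$ sensors.

Under the isotropic noise of Wang and Yang, $d_u+1$ sensors give regret $\widetilde O(\sqrt K)$. This needs no assumption on rank, controllability or excitation by the initial state (Theorem 2). Sensors fixed in advance incur regret $\Omega(K/s)$ under isotropic noise, even at rank one (Proposition 2).

Our algorithm never estimates $A$. The control that was optimal in hindsight is a linear functional of the later states and controls. One sensor per step can therefore read a coordinate of it, which is an unbiased label for the optimal feedback. The main difficulty is to regress these labels on a state that is never seen and whose covariance may be arbitrarily ill-conditioned. We do this with a Newton method that estimates its own curvature matrix from single readings and uses that matrix to choose the next sensor.

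**Related works.** With full observation, $\sqrt T$ regret goes back to Abbasi-Yadkori and Szepesvári (2011). Simchowitz and Foster (2020) show that the optimal rate under unit noise in each coordinate is $\widetilde\Theta(\sqrt{d_u^2dT})$. The closest dimension-free result is that of Perdomo et al. (2021). On a single, fully observed trajectory, with Hilbert–Schmidt $A$ and noise eigenvalues $i^{-\alpha}$, they obtain regret about $T^{1/2+1/(2\alpha)}$. For the episodic problem we obtain $\sqrt K+K^{2/(2+\alpha)}$ from $d_u+1$ readings per step (Corollary 1).

Work on partial observation (Lale et al., 2020; Simchowitz et al., 2020; Tian et al., 2026) takes the observation map as given and competes with controllers that use the same observations. Mhammedi et al. (2020) learn from nonlinear images, which they read in full. Tzoumas et al. (2021) choose sensors for a known model, and Han et al. (2026) limit the bits used to communicate model estimates. We know of no earlier regret bound for an unknown LQR whose sensors are also learned.

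Several of our tools have earlier sources.

- Hindsight-optimal controls serve as learning targets in Foster and Simchowitz (2020). Uncontrolled states are central in Simchowitz et al. (2020).
- Random probes give unbiased gradients in regression with limited observation (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Ito et al., 2018). Lemma 4(b) is a bound of that type.
- Lemma 4(a) builds on the online Newton step (Hazan et al., 2007) and on one-point Hessian estimates from bandit optimization (Suggala et al., 2021; Lattimore and György, 2023).
- Our sketch follows compressed regression and randomized range finding (Maillard and Munos, 2009; Halko et al., 2011).
- The lower bound uses Assouad's method for adaptive sensing (Arias-Castro et al., 2013).

## 2 Preliminaries and Notations

There are $K$ episodes of length $H\ge2$. Episode $k$ starts at $x_{k,1}\in\mathbb R^d$ and follows
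$$x_{k,h+1}=Ax_{k,h}+Bu_{k,h}+w_{k,h},\qquad h=1,\dots,H-1 .$$
We drop $k$ when discussing a single episode. The cost of an episode is $\sum_{h\le H}x_h^\top Q_hx_h+\sum_{h<H}u_h^\top R_hu_h$. The agent knows $Q_h$ and $R_h$. It does not know $A$, $B$, or the laws of the initial states and noises. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_\Omega^2=v^\top\Omega v$.

With full knowledge and full observation, the optimal control is $u_h=\mathcal K_hx_h$. Here $\Psi_H=Q_H$ and
$$\Omega_h=R_h+B^\top\Psi_{h+1}B,\qquad \mathcal K_h=-\Omega_h^{-1}B^\top\Psi_{h+1}A,\qquad \Psi_h=Q_h+A^\top\Psi_{h+1}A-\mathcal K_h^\top\Omega_h\mathcal K_h. \tag{1}$$

**Sensors.** At each step $h\le H$ the agent chooses $F_{k,h}\in\mathbb R^{s\times d}$, using its earlier readings and its own randomness. It reads $F_{k,h}x_{k,h}$ and then, if $h<H$, chooses $u_{k,h}$. Costs are not observed.

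**Intrinsic Dimension.** Let $x^\circ_h=A^{h-1}x_1+\sum_{j<h}A^{h-1-j}w_j$ be the state reached under zero controls.

**Definition 1.** Let $\Sigma_h=\frac1K\sum_k\mathbb E[x^\circ_{k,h}x^{\circ\top}_{k,h}]$, with eigenvalues $\lambda_1(\Sigma_h)\ge\lambda_2(\Sigma_h)\ge\cdots$. Set
$$\tau_m=\max_h\sum_{i>m}\lambda_i(\Sigma_h).$$
The system has *intrinsic dimension* $(m,\tau)$ if $\tau_m\le\tau$.

For example, suppose $[A\ B]$ has rank $m$. Then $\tau_m$ is at most the largest expected energy of an initial state or noise vector outside the column space of $[A\ B]$.

**Performance Measure.** $\mathrm{Reg}(K)$ is the expected cost of the agent over $K$ episodes, minus that of the controller (1). The usual completion of squares gives
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\sum_{h=1}^{H-1}\|u_{k,h}-\mathcal K_hx_{k,h}\|^2_{\Omega_h}. \tag{2}$$

## 3 Learning with Few Sensors

Both of our assumptions refer to a known number $C\ge3$.

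**Assumption 1 (Boundedness).** $\|A^j\|\le C$ for $j<H$, $\|B\|\le C$, $0\preceq Q_h\preceq CI$, and $C^{-1}I\preceq R_h\preceq CI$.

Unstable systems are allowed, although $C$ then grows exponentially with $H$.

**Assumption 2 (Noise).** All initial states and noise vectors are independent, and the noises have mean zero. Each of these vectors $v$ satisfies $\mathbb E\exp(\|v\|^2/C^2)\le2$.

The laws may vary with $k$ and $h$. In particular, the initial states may be any fixed sequence in the unit ball.

Let $n=d_u(H-1)$. Throughout, $L$ stands for a quantity at most $c\,(CHd_u\log 2K)^{c}$, where $c$ is an absolute constant. Its value may change between occurrences. **It never depends on $d$, $m$ or $s$.** Every system satisfies $\tau_m\le L$.

### 3.1 Online Control Design

**Labels.** Stack $U=(u_1,\dots,u_{H-1})\in\mathbb R^n$ and $X=(x_2,\dots,x_H)$. Then
$$X=X^\circ+GU, \tag{3}$$
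where $X^\circ$ stacks the uncontrolled states and $G$ is block lower triangular with blocks $A^jB$. Put
$$\mathbf Q=\mathrm{diag}(Q_2,\dots,Q_H),\quad \mathbf R=\mathrm{diag}(R_1,\dots,R_{H-1}),\quad \Xi=G^\top\mathbf Q,\quad \Lambda=\mathbf R+G^\top\mathbf QG .$$
A subscript $h$ on a stacked object keeps only the blocks indexed by $u_h,\dots,u_{H-1}$ and $x_{h+1},\dots,x_H$. With $[\cdot]_1$ denoting the first block, the *label* at step $h$ is
$$y_h=u_h-\big[\Lambda_h^{-1}(\mathbf R_hU_h+\Xi_hX_h)\big]_1 . \tag{4}$$

**Warm-up.** We estimate $\Xi$ and $\Lambda$ from $n_0=\lceil\sqrt K\rceil$ pairs of episodes. For each pair, draw $U,U'$ uniformly from $\{\pm1\}^n$ and $g\sim\mathcal N(0,I_{d(H-1)})$, all independently. Play $U$ in one episode and $U'$ in the other. Record $a=g^\top\mathbf Q^{1/2}X$ and $a'=g^\top\mathbf Q^{1/2}X'$. Each is a sum of one reading per step. Summing over the pairs, set
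$$\widehat\Xi=\frac1{n_0}\sum aUg^\top\mathbf Q^{1/2},\qquad \widehat\Lambda=\mathbf R+\Big(\frac1{n_0}\sum aa'UU'^\top\Big)_+ , \tag{5}$$
where $(\cdot)_+$ is the Frobenius projection onto the positive semidefinite cone.

Let $\hat y_h$ be (4) computed with these estimates. Any one coordinate of $\hat y_h$ can be obtained with one sensor at each of the steps $h+1,\dots,H$.

**Learners.** Given a parameter $m\ge1$, set
$$D=2(m+n+1),\qquad p=\max\{1,\min\{r,D\}\}.$$
Draw a sketch $S\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/D)$ entries. We keep one *learner* for each step $h<H$ and each input coordinate $i$. Its feature vector is $z=Sx_h$. The learner never sees $z$, but each inner product with $z$ is one reading.

A learner holds a vector $\theta\in\mathbb R^D$ and a matrix $V\succ0$, starting from $(0,\lambda I)$. It proposes $\tilde u_{h,i}=\langle\theta,z\rangle$. The agent plays
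$$u_h=\tilde u_h\,\mathbf 1\{\|\tilde u_h\|\le\bar u\}. \tag{6}$$
The values of $\lambda$ and $\bar u$ are given in Appendix A.

To update a learner, draw $g_1,\dots,g_p$ independently and uniformly from the sphere of radius $\sqrt D$. Read the *probes* $a_j=\langle V^{-1/2}g_j,z\rangle$. Then take one of two steps:
$$\text{gradient step:}\qquad \theta\leftarrow\theta-\big(\langle\theta,z\rangle-\hat y_{h,i}\big)\,V^{-1/2}\,\frac1p\sum_{j}a_jg_j, \tag{7}$$
$$\text{curvature step:}\qquad V\leftarrow V^{1/2}\Big(I+\frac1p\sum_jY_j\Big)V^{1/2},\qquad Y_j=\frac{a_j^2}4\Big(\frac{D+2}Dg_jg_j^\top-I\Big). \tag{8}$$
If (8) leaves $\lambda_{\min}(V)<\lambda/4$, the learner is *reset* to $(0,\lambda I)$.

> **Algorithm 1: LQR with few sensors**
>
> 1. Set $\gamma=1$ if $r\ge1$, and $\gamma=\min\{1,m/\sqrt K\}$ if $r=0$.
> 2. Run the warm-up, compute (5), draw $S$, and initialize the $n$ learners.
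> 3. In each remaining episode:
>    - With probability $\gamma$, select a learner $(h,i)$ and one of the two step types, uniformly at random.
>    - At each step before $H$, read the $d_u$ proposals and play (6).
>    - If $(h,i)$ was selected, read its probes at step $h$ and read $\hat y_{h,i}$ during the later steps. Update that learner when the episode ends.
>    - If $r=0$ and $(h,i)$ was selected, play zero controls from step $h$ onward instead. During those steps, take only the readings needed for the update.

When $r\ge1$, the algorithm uses at most $d_u+p\le s$ sensors. When $r=0$, it uses at most $\max\{d_u,2\}$. It runs in polynomial time.

### 3.2 Well-definedness of the Control

The matrices $\widehat\Lambda_h\succeq C^{-1}I$ and $V\succeq\lambda I/4$ are always invertible. The next two statements handle large states and large proposals. The radii $\bar w,Z\le L$ are defined in Appendix A.

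**Lemma 1.** At the cost of an additive $L$ in (2), we may analyze a *bounded run*, which has the following properties.

1. Initial states and noises have norm at most $\bar w$. They remain independent, their means are unchanged, and their second-moment matrices do not increase.
2. Each feature vector is $z=Sx_h\mathbf 1\{\|Sx_h\|\le Z\}$.

**Proposition 1.** In the bounded run, all states have norm at most $L$, and each episode contributes at most $L$ to the sum in (2). An episode that follows (6) at every step contributes at most $L\sum_h\|\tilde u_h-\mathcal K_hx_h\|^2$.

Both are proved in Appendix B.

## 4 Regret Analysis

**Theorem 1.** Let Assumptions 1–2 hold and let $s\ge\max\{d_u,2\}$. For every $m\ge1$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le L\Big(\sqrt K+\frac{K\tau_m}m\Big)+L\cdot\begin{cases}m\sqrt K,& r=0,\\ m+m^2/r,& r\ge1.\end{cases}$$

**Theorem 2.** Let Assumptions 1–2 hold, and suppose $\mathbb E[w_{k,h}w_{k,h}^\top]\preceq(C^2/d)I$ for all $k,h$. Then a variant of Algorithm 1 with $d_u+1$ sensors has $\mathrm{Reg}(K)\le L\sqrt K$.

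Assumption 2 gives $\mathbb E\|w_{k,h}\|^2\le C^2$. Hence every isotropic noise meets the condition of Theorem 2.

**Corollary 1.** Suppose the episodes are identically distributed. Suppose also that, for some $\alpha>1$, the second-moment matrix of each initial state and noise has $i$-th eigenvalue at most $i^{-\alpha}$. Then $d_u+1$ sensors give
$$\mathrm{Reg}(K)\le\tfrac{\alpha}{\alpha-1}\,L\,\big(\sqrt K+K^{2/(2+\alpha)}\big).$$

*Proof.* Each $\Sigma_h$ is a sum of at most $H$ matrices whose $i$-th eigenvalues are at most $C^2i^{-\alpha}$. Thus $\tau_{Hj}\le HC^2j^{1-\alpha}/(\alpha-1)$ for each integer $j\ge1$. Apply Theorem 1 with $m=H\lceil K^{1/(2+\alpha)}\rceil$. ∎

The proof of the theorems has three parts. All of them concern the bounded run.

### 4.1 Part I: The labels and the sketch are accurate

**Lemma 2.** Consider an episode after the warm-up, played with any controls of norm at most $\bar u$.

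1. We have $y_h=\mathcal K_hx_h+\zeta_h$, where $\zeta_h$ is a fixed linear function of $(w_h,\dots,w_{H-1})$ with operator norm at most $L$.
2. We have $\mathbb E\|\hat y_h-y_h\|^2\le L/\sqrt K$.

The operator norm of $\widehat\Xi-\Xi$ can grow with $d$. This does no harm, because the error is small on each fixed vector and, by (3), the controls move the trajectory along only $n$ fixed directions.

**Lemma 3.** For each row $\kappa^\top$ of $\mathcal K_h$ there is a vector $\theta^*\in\mathbb R^D$, depending only on $S$ and the system, with $\mathbb E\|\theta^*\|^2\le L$. Under any controls of norm at most $\bar u$, it satisfies
$$\sum_k\mathbb E\big(\langle\theta^*,z_{k,h}\rangle-\kappa^\top x_{k,h}\big)^2\le L\,(1+K\tau_m/m).$$

These lemmas are proved in Appendices C and D.

### 4.2 Part II: Regression from a few probes

Consider one learner over at most $K$ rounds, with $1\le p\le D$. Let $\mathcal F_t$ be the past at round $t$, and let $\theta^*$ be $\mathcal F_1$-measurable. Round $t$ has a feature vector with $\|z_t\|\le Z$ and a label
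$$\hat y_t=\langle\theta^*,z_t\rangle+\beta_t+\zeta_t,\qquad \mathbb E[\zeta_t\mid\mathcal F_t,z_t]=0,\quad \mathbb E[\zeta_t^2\mid\mathcal F_t,z_t]\le\nu .$$
The biases $\beta_t$ are arbitrary square-integrable variables. Each of the two step types is taken with probability $q$. This choice and the vectors $g_j$ are independent of $(\mathcal F_t,z_t,\beta_t,\zeta_t)$.

**Lemma 4.** In this setting,
$$\sum_t\mathbb E\langle\theta_t-\theta^*,z_t\rangle^2\le\frac{4\lambda}q\mathbb E\|\theta^*\|^2+5\sum_t\mathbb E\beta_t^2+\frac{12D\nu}p\,\mathcal E$$
in each of the following cases.

- **(a)** $\lambda$ is as in Appendix A, and $\mathcal E=8D\log(1+K)/q$.
- **(b)** Curvature steps are skipped, $\lambda\ge12DZ^2/p$, and $\mathcal E=KZ^2/\lambda$.

In case (a), $\lambda$ is of order $Z^2D^2/p$ up to logarithms. So $p$ probes per round give cumulative error $\widetilde O(D^2/p)$, whatever the conditioning of the features. The proof is in Appendix E.

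### 4.3 Part III: Bound the regret

*Proof of Theorem 1.* By Proposition 1, the regret is at most $LK$. We may therefore assume $m\le K$, and $m\le\sqrt K$ when $r=0$. The warm-up contributes at most $L\sqrt K$.

For each later episode, let the *nominal trajectory* be the one obtained by following (6) at every step, with that episode's initial state and noises. It is the actual trajectory unless $r=0$ and a learner is selected.

Fix a learner $(h,i)$, and let $\kappa^\top$ be row $i$ of $\mathcal K_h$. Let $z_t$ be its feature vector on the nominal trajectory of episode $t$. Let $\hat y_t$ be the label it would receive if it were selected. Both are determined by the past, the initial state and the noises. Both are also the quantities actually used when this learner is selected, because the two trajectories then agree up to $x_h$.

Lemma 4(a) therefore applies with $q=\gamma/(2n)$, with $\theta^*$ from Lemma 3, and with
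$$\beta_t=\big(\kappa^\top x_h-\langle\theta^*,z_t\rangle\big)+(\hat y_{h,i}-y_{h,i}).$$
Lemma 2(1) gives the noise condition with $\nu\le L$. Lemmas 2(2) and 3 give $\sum_t\mathbb E\beta_t^2\le L(\sqrt K+K\tau_m/m)$. Since $D\le Lm$, Lemmas 4 and 3 together give, on the nominal trajectories,
$$\sum_t\mathbb E(\tilde u_{h,i}-\kappa^\top x_h)^2\le L\Big(\sqrt K+\frac{K\tau_m}m+\frac{m^2}{\gamma p}\Big). \tag{9}$$

Sum (9) over the $n$ learners and apply Proposition 1. If $r\ge1$, then $\gamma=1$ and $m^2/p\le m+m^2/r$. If $r=0$, then $m^2/(\gamma p)=m\sqrt K$, and the episodes with a selected learner add at most $L\gamma K=Lm\sqrt K$. ∎

*Proof of Theorem 2.* Skip the curvature steps, and take
$$p=1,\qquad m=\min\{d,\lceil\sqrt K\rceil\},\qquad \lambda=12Z^2\max\{D,\sqrt K\}.$$
Then $\lambda\le L\sqrt K$. Also $K\tau_m/m\le L\sqrt K$, because $\tau_d=0$. By Lemma 2(1) and the noise condition we may take $\nu\le L/d$, so $D\nu\le L$. The last term in Lemma 4(b) is then at most $D\nu\sqrt K\le L\sqrt K$. Thus (9) holds with right side $L\sqrt K$, and we conclude as before. ∎

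## 5 Lower Bounds

Fix $K,H,d_u,s$ and $C$. Let $\mathfrak R(m,\tau)$ be the minimax regret over systems of any ambient dimension that satisfy Assumptions 1–2 and have intrinsic dimension $(m,\tau)$. The agent knows $d$, $m$, $\tau$ and the cost matrices. Let $\Phi(m,\tau)$ be the middle column of the table in Section 1.

**Theorem 3.** Let $s\ge2$, $m\ge2d_u$ and $0\le\tau\le1$. For an absolute constant $c>0$,
$$\frac c{d_u}\,\Phi(m,\tau)\le\mathfrak R(m,\tau)\le L\,\Phi(m,\tau).$$
Without a restriction on the intrinsic dimension, the same bounds hold with the last column of the table. The lower bounds hold already for identity costs, Gaussian noise, and $[A\ B]$ of rank at most $d_u$.

So low rank of $[A\ B]$ does not by itself improve these rates. What improves them is the spectrum of the states, or isotropy of the noise.

The lower bounds rest on two lemmas, proved in Appendix F. Their systems satisfy Assumptions 1–2 and have the three properties in the last sentence of the theorem.

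**Lemma 5.** Let $r\ge0$, let $N\ge1$ be an integer, and let $0<\bar\tau\le1$. There is a family of systems with $\tau_{d_u}\le\bar\tau$ and $\tau_{d_u+N}=0$ on which every agent has average regret at least
$$\frac1{44d_u}\min\Big\{\frac{\bar\tau K}N,\ \frac{N^2}r,\ N\sqrt K\Big\}.$$
The middle term is omitted when $r=0$. If $s<d_u$, there is a system with $\tau_{d_u}=0$ on which every agent has regret at least $K/(2d_u)$.

**Lemma 6.** There are two systems with $d=2$ and isotropic noise such that every agent, even with full observation, has regret at least $\sqrt K/400$ on one of them.

Lemma 6 is an episodic form of the lower bound of Simchowitz and Foster (2020). It also shows that the worst-case rate in Theorem 2 is optimal.

*Proof of Theorem 3.* For $s<d_u$, use Lemma 5 and the zero controller. For $r\ge0$, define
$$N(t)=\begin{cases}(tKr)^{1/3},&r\ge1,\\ \sqrt t\,K^{1/4},&r=0,\end{cases}\qquad \varphi(N)=\begin{cases}N^2/r,&r\ge1,\\ N\sqrt K,&r=0.\end{cases}$$
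For $t>0$, $N(t)$ solves $tK/N=\varphi(N)$. Up to absolute constants,
$$\Phi(m,\tau)=\sqrt K+\varphi(\min\{m,N(1)\})+\varphi(N(\tau)). \tag{10}$$

*Lower bound.* Lemma 6 gives the first term of (10). Whenever $N\le N(\bar\tau)$, the minimum in Lemma 5 equals $\varphi(N)$. Taking $\bar\tau=1$ and $N=\lfloor\min\{m/2,N(1)\}\rfloor$ gives systems with $\tau_m=0$, and yields the second term. Taking $\bar\tau=\tau$ and $N=\lfloor N(\tau)\rfloor$ yields the third term when $N(\tau)\ge1$. When $N(\tau)<1$, the third term is at most $\sqrt K$.

*Upper bound.* If $r\ge\sqrt K$, Theorem 1 with parameter $\lceil\sqrt K\rceil$ gives $L\sqrt K$ for every system. Otherwise $N(1)\le\sqrt K$. The parameter $\lceil N(1)\rceil$ then gives $L(\sqrt K+\varphi(N(1)))$ for every system. This settles the unrestricted class and the case $m\ge N(1)$. If $m<N(1)$, use the parameter $m'=\max\{m,\lceil N(\tau)\rceil\}$. Since $\tau_{m'}\le\tau$, Theorem 1 gives $L$ times (10). ∎

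The last result shows that the sensors must be allowed to change.

**Proposition 2.** Suppose the matrices $F_{k,h}$ are chosen before the first episode, possibly at random. Then some system with isotropic noise and rank-one $[A\ B]$ has regret at least $K/(12s)$.

## 6 Conclusion

We have determined the minimax regret of episodic LQR in terms of the number of episodes, the number of sensors and the intrinsic dimension. Neither the regret nor the number of readings needs to grow with the ambient dimension.

The results concern expected regret and exact readings of arbitrary linear functionals. We have not optimized the powers of $H$ and $d_u$. The lower bounds also hold for $s=d_u=1$, but our upper bound does not cover that case, because a gradient step reads one state twice. Noisy readings and the single-trajectory problem are natural next questions.

## Appendix A. Notations and Algorithm Details

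The radii are
$$\bar w=C\sqrt{\log(2K^3H)},\qquad \bar u=\sqrt{d_u}+C^2H^{3/2}(\bar w+C),\qquad Z=t_0\,(CH\bar w+nC^2\bar u),$$
where $t_0=2\sqrt{\log(2K^2H(K+n))}$. The learners use
$$T=8(D+K),\qquad b=70D\log T,\qquad \lambda=720Z^2b^2/p .$$

We use the following standard facts.

- **(F1)** Let $g$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Then $\mathbb E\,gg^\top=I$ and $\mathbb E[\langle g,v\rangle^2gg^\top]=\frac D{D+2}(\|v\|^2I+2vv^\top)$. The even moments of $\langle g,v\rangle$ are at most those of $\mathcal N(0,\|v\|^2)$.
- **(F2)** If $S_1\in\mathbb R^{D\times j}$ has independent $\mathcal N(0,1/D)$ entries and $D>j+1$, then $\mathbb E(S_1^\top S_1)^{-1}=\frac D{D-j-1}I$.
- **(F3)** The unit sphere of $\mathbb R^D$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^D$.
- **(F4)** A centered Gaussian vector $v$ satisfies $\mathbb E e^{t\|v\|^2}\le(1-2t\,\mathbb E\|v\|^2)^{-1/2}$ whenever $0\le2t\,\mathbb E\|v\|^2<1$.

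## Appendix B. Well-definedness of the Algorithm

### B.1 Proof of Lemma 1

**Step 1: Noises.** Let $\delta=1/(K^3H)$, and let $v$ be an initial state or a noise vector. Markov's inequality gives $\mathbb P(\|v\|>\bar w)\le\delta$. Using independent auxiliary randomness, enlarge this event to an event $E$ of probability exactly $\delta$. On $E$, replace $v$ by $\mathbb E[v\mid E]$.

By Jensen's inequality, $\exp(\|\mathbb E[v\mid E]\|^2/C^2)\le2/\delta$, so the new vector has norm at most $\bar w$. It is a conditional expectation of $v$. It therefore has the same mean and no larger second-moment matrix, and in particular no $\tau_m$ increases. The probability that any of the $KH$ vectors is changed is at most $K^{-2}$.

**Step 2: Features.** By (F4), $\mathbb P(\|Sv\|>t_0\|v\|)\le\sqrt2e^{-t_0^2/4}$ for any $v$ independent of $S$. Apply this to the $KH$ uncontrolled states, which now have norm at most $CH\bar w$. Apply it also to the $n$ vectors $A^jBe_i$ with $j\le H-2$, which have norm at most $C^2$. By (3),
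$$\mathbb P\big(\|Sx_{k,h}\|>Z\text{ for some }k,h\text{ and some controls of norm at most }\bar u\big)\le K^{-2}. \tag{11}$$

**Step 3: Comparison.** The actual and bounded runs coincide except with probability $2K^{-2}$. Controls have norm at most $\bar u$ in both. By Assumption 2, the sum in (2) for the actual run has second moment at most $LK^2$. By Cauchy–Schwarz, the exceptional event contributes at most $L$. ∎

### B.2 Proof of Proposition 1

Zero controls show that $\|\Psi_j\|\le HC^3$. Let $\mathcal T_{h,j}$ be the transition matrix from step $j$ to step $h$ under the gains (1). Then $\mathcal K_h\mathcal T_{h,j}x$ is the control at step $h$ on the noiseless optimal path from $x_j=x$. That path costs $x^\top\Psi_jx$. Since $R_h\succeq C^{-1}I$,
$$\|\mathcal K_h\mathcal T_{h,j}\|\le C^2\sqrt H\qquad(j\le h<H).$$
In particular, $\|\mathcal K_h\|$ and $\|\Omega_h\|$ are at most $L$. By (3), the states have norm at most $L$. This proves the first claim.

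Put $e_h=\tilde u_h-\mathcal K_hx_h$. If some $\|e_h\|>1$, the second claim follows from the first. Otherwise we show by induction that (6) never rejects a proposal. If none was rejected before step $h$, then
$$x_h=\mathcal T_{h,1}x_1+\sum_{j<h}\mathcal T_{h,j+1}(w_j+Be_j).$$
Hence $\|\tilde u_h\|\le1+C^2H^{3/2}(\bar w+C)\le\bar u$. Thus $u_h-\mathcal K_hx_h=e_h$ for all $h$, and the second claim follows. ∎

## Appendix C. Proof of Lemma 2

**Step 1: The exact label.** Write $X_h=\mathbf A_hx_h+G_hU_h+\mathbf w_h$. Here $\mathbf A_h$ stacks $A,\dots,A^{H-h}$, and $\mathbf w_h$ is a linear function of $(w_h,\dots,w_{H-1})$ with operator norm at most $CH$. Since $G$ is block lower triangular,
$$\Xi_h=G_h^\top\mathbf Q_h,\qquad \Lambda_h=\mathbf R_h+\Xi_hG_h .$$
Substituting into (4), the controls cancel:
$$y_h=-[\Lambda_h^{-1}\Xi_h\mathbf A_hx_h]_1-[\Lambda_h^{-1}\Xi_h\mathbf w_h]_1 .$$
The vector $-\Lambda_h^{-1}\Xi_h\mathbf A_hx_h$ is the unique minimizer of the noiseless cost from $x_h$. By dynamic programming, its first block is $\mathcal K_hx_h$. This proves part 1.

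**Step 2: The warm-up estimates.** In the warm-up, $\mathbb E[UX^\top]=G^\top$ by (3). Hence $\mathbb E[aU\mid g]=G^\top\mathbf Q^{1/2}g$, and the same holds for $a'U'$. The two are independent given $g$. The summands in (5) therefore have means $\Xi$ and $G^\top\mathbf QG$.

Different pairs are independent, and $\|U\|,\|X\|\le L$. Also $\mathbb E[\langle g,v\rangle^2\langle g,v'\rangle^2]\le3\|v\|^2\|v'\|^2$, and the projection in (5) is a contraction. It follows that
$$\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\le\frac L{n_0},\qquad \mathbb E\|(\widehat\Xi-\Xi)v\|^2\le\frac{L\|v\|^2}{n_0}\quad\text{for each fixed }v. \tag{12}$$
Padding $v$ with zeros gives the same bounds for the blocks with subscript $h$.

**Step 3: The label error.** We have $\|\widehat\Lambda_h^{-1}\|\le C$ and $\|\widehat\Lambda_h^{-1}-\Lambda_h^{-1}\|\le C^2\|\widehat\Lambda-\Lambda\|_F$. Therefore
$$\|\hat y_h-y_h\|\le C\|(\widehat\Xi_h-\Xi_h)X_h\|+L\|\widehat\Lambda-\Lambda\|_F .$$
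By (3), $X_h=X_h^\circ+\sum_{j=1}^nc_jv_j$. The $v_j$ are fixed vectors of norm at most $L$, and the $c_j$ are the coordinates of $U$. However the controls depend on the warm-up,
$$\|(\widehat\Xi_h-\Xi_h)X_h\|\le\|(\widehat\Xi_h-\Xi_h)X_h^\circ\|+\bar u\sum_j\|(\widehat\Xi_h-\Xi_h)v_j\| .$$
The vector $X_h^\circ$ is independent of the warm-up. So (12) bounds every term, and part 2 follows. ∎

## Appendix D. Proof of Lemma 3

Let $\Pi$ be the orthogonal projection onto the span of the top $m$ eigenvectors of $\Sigma_h$ and the vectors $A^jBe_i$ with $j\le H-2$. Its rank $j_0$ is at most $m+n$, so $D-j_0-1\ge D/2$.

Write $\Pi=OO^\top$ with $O^\top O=I$, and put $S_1=SO$. This matrix is independent of $S(I-\Pi)$. Let $P$ project onto the orthogonal complement of the range of $S_1$ in $\mathbb R^D$. With $\kappa_1=O^\top\kappa$ and $\kappa_2=(I-\Pi)\kappa$, define
$$\theta^*=S_1(S_1^\top S_1)^{-1}\kappa_1+\frac D{D-j_0}PS\kappa_2 .$$
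The two terms are orthogonal. By (F2),
$$\mathbb E\|\theta^*\|^2=\frac D{D-j_0-1}\|\kappa_1\|^2+\frac D{D-j_0}\|\kappa_2\|^2\le2\|\kappa\|^2 .$$

For $v$ in the range of $\Pi$, we have $\langle\theta^*,Sv\rangle=\kappa^\top v$ exactly. For fixed $v$ orthogonal to that range, the error is
$$\kappa_1^\top(S_1^\top S_1)^{-1}S_1^\top Sv+\Big(\frac D{D-j_0}\langle PS\kappa_2,PSv\rangle-\kappa_2^\top v\Big).$$
Given $S_1$, these two terms are independent and centered. By (F2), the first has second moment $\|\kappa_1\|^2\|v\|^2/(D-j_0-1)$. The second is an average of $D-j_0$ independent centered products of Gaussians, each with variance at most $2\|\kappa_2\|^2\|v\|^2$. The error therefore has second moment at most $4\|\kappa\|^2\|v\|^2/D$.

By (3), $(I-\Pi)x_{k,h}=(I-\Pi)x_{k,h}^\circ$, which is independent of $S$. Consequently,
$$\sum_k\mathbb E\big(\langle\theta^*,Sx_{k,h}\rangle-\kappa^\top x_{k,h}\big)^2\le\frac{4\|\kappa\|^2}D\,K\,\mathrm{tr}\big((I-\Pi)\Sigma_h\big)\le\frac{LK\tau_m}m .$$
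When $z_{k,h}\ne Sx_{k,h}$, we have $z_{k,h}=0$ and the squared error is at most $L$. By (11), these events add at most $L$ in total. ∎

## Appendix E. Proof of Lemma 4

In a given round, put
$$v=V^{-1/2}z,\qquad \ell=\|v\|^2,\qquad e=\langle\theta-\theta^*,z\rangle ,$$
so that $a_j=\langle g_j,v\rangle$. In case (a), each round starts with $V\succeq\lambda I/4$, and hence
$$\ell\le\frac{4Z^2}\lambda=\frac p{180b^2}. \tag{13}$$
In both cases, $2D\ell/p\le1/6$. Steps 1–3 concern case (a), where $p\le D\le b$.

**Step 1: One curvature step.** Expectations in this step are over the $g_j$ only. Let $Y=\frac1p\sum_jY_j$. By (F1),
$$\mathbb EY_j=\tfrac12vv^\top,\qquad Y_j\succeq-\tfrac14D\ell\,I,\qquad \mathbb E\|Y_j\|_F^2=\tfrac1{16}(D^2+3D)\,\mathbb Ea_j^4\le\tfrac34D^2\ell^2 .$$
By (13), $Y\succeq-\frac12I$, so the updated matrix $V^+$ is positive definite. Also $\mathbb E\|Y\|_F^2\le D^2\ell^2/p\le\ell/4$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
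$$\mathbb EV^+=V+\tfrac12zz^\top,\qquad \mathbb E\log\det V^+\ge\log\det V+\ell/4 . \tag{14}$$

Next fix a unit vector $f$. Let $\tilde f=V^{1/2}f/\|V^{1/2}f\|$ and $\xi_j=\tilde f^\top Y_j\tilde f$. Then
$$\frac{f^\top V^+f}{f^\top Vf}=1+\frac1p\sum_j\xi_j .$$
The $\xi_j$ are independent and $\mathbb E\xi_j\ge0$. By Cauchy–Schwarz and (F1),
$$\mathbb E\xi_j^2\le\tfrac1{16}\sqrt{105\,(1+81\cdot105)}\;\ell^2\le60\ell^2 .$$

Let $\mu=b/p\ge1$. By (13), $\xi_j\ge-1/(4\mu)$. On that range, Taylor's theorem gives $(1+\xi)^{-\mu}\le1-\mu\xi+3\mu^2\xi^2$. The AM–GM inequality now yields
$$\mathbb E\Big(\frac{f^\top V^+f}{f^\top Vf}\Big)^{-b}\le\prod_{j=1}^p\mathbb E(1+\xi_j)^{-\mu}\le\exp\Big(\frac{180b^2\ell^2}p\Big)\le e^{\ell}. \tag{15}$$

**Step 2: One epoch.** An *epoch* starts at $(0,\lambda I)$ and ends at the next reset or at the last round. Condition on the past at its start. Let $V_{\rm end}$ be its final matrix, before any reset. Let $\mathcal S$ be the sum of $\ell$ over its curvature steps.

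The epoch has at most $K$ rounds, so optional stopping applies to (14) and (15). It gives
$$\mathbb E\,\mathrm{tr}V_{\rm end}\le\lambda D+KZ^2/2\le\lambda(D+K), \tag{16}$$
$$\mathbb E\mathcal S\le4\,\mathbb E\log\det(V_{\rm end}/\lambda)\le4D\log(1+K), \tag{17}$$
$$\mathbb E\big[(f^\top V_{\rm end}f/\lambda)^{-b}e^{-\mathcal S}\big]\le1\qquad\text{for each unit vector }f. \tag{18}$$
The second inequality in (17) uses AM–GM, Jensen's inequality and (16).

**Step 3: Resets are infrequent.** By (16), (17) and Markov's inequality, with probability at least $3/4$ we have both $\|V_{\rm end}\|\le\lambda T$ and $\mathcal S\le32D\log T$.

By (F3), fix a $1/(4\sqrt T)$-net of the unit sphere with at most $T^{2D}$ points. Suppose the two bounds hold and the epoch ends in a reset. Then some unit vector $f_0$ has $\|V_{\rm end}^{1/2}f_0\|<\frac12\sqrt\lambda$. The nearest net point $f$ has $\|V_{\rm end}^{1/2}f\|\le\frac34\sqrt\lambda$. For this $f$, the variable in (18) is at least
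$$(16/9)^b\,T^{-32D}\ge T^{8D}.$$
By Markov's inequality and a union bound, this has probability at most $T^{-6D}\le1/4$.

So each epoch ends in a reset with conditional probability at most $1/2$. Given $\mathcal F_1$, the expected number of epochs is at most $2$. Curvature steps are selected independently with probability $q$, so (17) gives
$$q\sum_t\mathbb E\ell_t\le8D\log(1+K).$$
Thus $\sum_t\mathbb E\ell_t\le\mathcal E$ in case (a). The same holds in case (b), where there is one epoch and $\ell_t\le Z^2/\lambda$.

**Step 4: The potential.** Let $\mathcal P=\|\theta-\theta^*\|_V^2$, and let $\rho=e-\beta-\zeta$ be the residual in (7). By (F1), the vector $\frac1p\sum_ja_jg_j$ has mean $v$ and second moment $(D+p-1)\ell/p\le2D\ell/p$.

Averaged over the $g_j$, a gradient step therefore changes $\mathcal P$ by at most $-2\rho e+(2D\ell/p)\rho^2$. By (14), a curvature step changes it by $e^2/2$ on average. We now use
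$$\mathbb E[\zeta e]=0,\qquad 2\beta e\le\tfrac12e^2+2\beta^2,\qquad \rho^2\le3(e^2+\beta^2+\zeta^2),\qquad 2D\ell/p\le\tfrac16 .$$
The expected change of $\mathcal P$ in one round, before any reset, is then at most
$$q\,\mathbb E\Big[-\tfrac12e^2+\tfrac52\beta^2+\frac{6D\nu}p\,\ell\Big].$$

The potential is nonnegative and equals $\lambda\|\theta^*\|^2$ at the start of each epoch. Summing over the rounds and using Step 3,
$$\frac q2\sum_t\mathbb Ee_t^2\le2\lambda\,\mathbb E\|\theta^*\|^2+\frac{5q}2\sum_t\mathbb E\beta_t^2+\frac{6qD\nu}p\,\mathcal E .$$
Dividing by $q/2$ finishes the proof. ∎

## Appendix F. Proofs of the Lower Bounds

We may assume that the agent has finite regret. In Lemmas 5 and 6, we include its random seed in the history.

All systems below have $Q_h=I$, $R_h=I$ and $AB=0$. Then (1) gives $\Psi_hB=B$, so for every horizon
$$\Omega_h=I+B^\top B,\qquad \mathcal K_h=-(I+B^\top B)^{-1}B^\top A. \tag{19}$$
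They also have $A^2=0$ and $\|A\|,\|B\|\le2$. After the scaling in F.1, their initial states and noises are centered Gaussians with $\mathbb E\|v\|^2\le2$. By (F4), Assumptions 1–2 hold with $C=3$.

### F.1 Proof of Lemma 5

**Step 1: The family.** Let
$$\epsilon=\frac1{11}\min\Big\{\frac{\bar\tau}N,\frac{N^2}{rK},\frac N{\sqrt K}\Big\},\qquad \eta=\sqrt{\epsilon/N},$$
and draw $\alpha$ uniformly from $\{\pm\eta\}^N$. The state has three blocks, of sizes $d_u$, $N$ and $d_u$. Define
$$A(x',x'',x''')=\big(0,\,0,\,x'+\epsilon^{-1/2}\langle\alpha,x''\rangle e_1\big),\qquad Bu=(0,0,u).$$
The initial state is $(\phi',\sqrt\epsilon\,\phi'',0)$, where $\phi=(\phi',\phi'')\sim\mathcal N(0,I_{d_u+N})$. Each noise is $(0,0,\omega)$ with $\omega\sim\mathcal N(0,I_{d_u})$.

The final family is obtained by multiplying all initial states and noises by $d_u^{-1/2}$. It has $\tau_{d_u}\le N\epsilon\le\bar\tau$ and $\tau_{d_u+N}=0$. This scaling divides the best achievable regret by $d_u$, so we analyze the unscaled family.

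Let $M_\alpha=[\,I\ \ e_1\alpha^\top]$. At the first step of episode $k$, the readings are equivalent to $P_k\phi$. Here $P_k$ is an orthogonal projection of rank at most $s$, determined by the history. Write $P_k^\perp=I-P_k$.

We reveal all later states of the episode to the agent. The second state reveals $o=M_\alpha\phi+\omega$, and the subsequent transitions do not depend on $\alpha$.

By (19), the regret is at least $\mathcal L/2$, where
$$\mathcal L=\sum_k\mathbb E\|2u_{k,1}+M_\alpha\phi_k\|^2 .$$
Let $\bar\alpha_k$ be the posterior mean of $\alpha$ before episode $k$. Then
$$\mathcal L\ge\sum_k\mathbb E\|M_\alpha P_k^\perp\|_F^2,\qquad \mathcal L\ge\sum_k\mathbb E\|\alpha-\bar\alpha_k\|^2 . \tag{20}$$
The first bound comes from the variance of $M_\alpha\phi_k$ given $\alpha$, the history and $P_k\phi_k$. The second comes from its variance given the history and $\phi_k$.

If $s<d_u$, delete the middle block, so that $M_\alpha=I$. The first bound in (20) gives $\mathcal L\ge K(d_u-s)\ge K$, which proves the last claim of the lemma. From now on, $r\ge0$.

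**Step 2: How much sensing reaches the middle block.** Let $f_1,\dots,f_N$ be the coordinate vectors of $\phi''$, and let $M_0=[\,I\ \ 0\,]$. Since $\|M_\alpha-M_0\|_F^2=\epsilon$,
$$\sum_j\|P_kf_j\|^2=\mathrm{tr}P_k-d_u+\|M_0P_k^\perp\|_F^2\le r+2\|M_\alpha P_k^\perp\|_F^2+2\epsilon . \tag{21}$$
By (20), any sensing of this block beyond $r+2\epsilon$ is paid for in regret.

**Step 3: Information.** Given the history and $P_k\phi$, the vector $o$ is Gaussian with mean $M_\alpha P_k\phi$ and covariance
$$\Gamma_\alpha=I+M_\alpha P_k^\perp M_\alpha^\top\succeq I .$$
For covariances $\Gamma,\Gamma'\succeq I$,
$$\mathrm{KL}\big(\mathcal N(\mu,\Gamma)\,\|\,\mathcal N(\mu',\Gamma')\big)\le\tfrac12\|\mu-\mu'\|^2+\tfrac12\|\Gamma-\Gamma'\|_F^2 .$$
Indeed, the symmetrized divergence of the centered laws equals $\frac12\mathrm{tr}[\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}(\Gamma'-\Gamma)]$.

Let $\alpha^j$ be $\alpha$ with coordinate $j$ flipped. Then $M_{\alpha^j}=M_\alpha-2\alpha_je_1f_j^\top$, so
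$$\|\Gamma_{\alpha^j}-\Gamma_\alpha\|_F\le4\eta\|M_\alpha P_k^\perp f_j\|+4\eta^2 .$$
Given the history, episode $k$ therefore contributes at most
$$2\eta^2\|P_kf_j\|^2+16\eta^2\big(\|M_\alpha P_k^\perp f_j\|^2+\eta^2\big)$$
to the divergence between the laws $\mathbb P_\alpha$ and $\mathbb P_{\alpha^j}$ of the full history.

Sum over $k$ by the chain rule, and average over $j$ and $\alpha$. By (20) and (21),
$$\overline{\mathrm{KL}}:=\frac1N\sum_j\mathbb E_\alpha\,\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^j})\le\frac\epsilon{N^2}\big(2rK+20\mathcal L+20\epsilon K\big). \tag{22}$$

**Step 4: Conclusion.** For every real $t$, we have $(t-\eta)^2+(t+\eta)^2\ge2\eta^2$. Hence
$$\mathbb E(\alpha_j-\bar\alpha_{k,j})^2\ge\eta^2\big(1-\mathbb E_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\alpha^j})\big).$$
By (20), Pinsker's inequality and Jensen's inequality,
$$\mathcal L\ge K\epsilon\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big).$$

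Suppose $\mathcal L<K\epsilon/2$. Then (22) and the choice of $\epsilon$ give $\overline{\mathrm{KL}}\le\frac2{11}+\frac{30}{121}<\frac12$. The last display then gives $\mathcal L>K\epsilon/2$, a contradiction. So $\mathcal L\ge K\epsilon/2$, and the average regret on the scaled family is at least $K\epsilon/(4d_u)$. ∎

### F.2 Proof of Lemma 6

Let the initial states and noises be $\mathcal N(0,I_2)$. Write $x^{(1)}$ and $u^{(1)}$ for first coordinates, and let
$$Ax+Bu=(0,\;c_1x^{(1)}+c_2u^{(1)}).$$
System 0 has $(c_1,c_2)=(1,1)$. System 1 has $(c_1,c_2)=(1+\Delta/2,\,1+\Delta)$, where $\Delta=K^{-1/4}$. By (19), the optimal first input in system $i$ is $-\kappa_ix^{(1)}$, where
$$\kappa_0=\frac12,\qquad \kappa_1=\frac12+\frac{\Delta/2}{2+2\Delta+\Delta^2}\ge\frac12+\frac\Delta{10}.$$
In system $i$, each step contributes at least $2(u^{(1)}+\kappa_ix^{(1)})^2$ to (2).

The transition means of the two systems differ by $\Delta(u^{(1)}+x^{(1)}/2)$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\Delta^2\mathrm{Reg}_0/4$. If $\mathrm{Reg}_0>2\sqrt K$, we are done. Otherwise, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

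Given the same history before an episode, its initial state and first action have the same law in both systems. The two first-step losses add up to at least $(\kappa_1-\kappa_0)^2(x^{(1)})^2$. Integrating over the common part of the two laws of the history gives
$$\mathrm{Reg}_0+\mathrm{Reg}_1\ge K\Delta^2/200=\sqrt K/200 .$$
One of the two regrets is therefore at least $\sqrt K/400$. ∎

### F.3 Proof of Proposition 2

Let $d=2s+1$, and let the initial states and noises be $\mathcal N(0,I/d)$. Draw a unit vector $\alpha$ uniformly from the orthogonal complement of $e_1$, and set
$$Ax+Bu=(\langle\alpha,x\rangle+u^{(1)})\,e_1 .$$

Let $P_k$ project onto the row space of $F_{k,1}$. It is independent of $\alpha$, so $\mathbb E\|P_k\alpha\|^2\le s/(2s)=1/2$. Given $\alpha$, the history and the readings, $\langle\alpha,x_{k,1}\rangle$ has variance $\|(I-P_k)\alpha\|^2/d$.

By (19), the first step of each episode contributes at least half this variance to (2). Averaged over $\alpha$, the regret is at least $K/(4d)\ge K/(12s)$. ∎
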